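# On the Universal Optimality of Sampling for Matrix Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Achlioptas and McSherry speed up low rank approximation by replacing a matrix with an independent sample of its entries. We ask whether any other method can do substantially better. Fix the magnitudes of the entries of an $n\times n$ matrix and an error $\delta$ in the 2-norm. Let $S$ be $n$ plus the least expected size of an independent sample whose noise has variance at most $\delta^2$ in every row and column. For *every* choice of magnitudes, in the worst case over the signs and up to an additive $n$, we prove that any adaptive algorithm must read $\Omega(S)$ entries, any representation must occupy $\Omega(S/\log n)$ bits, and any linear circuit for multiplying by the approximation needs $\Omega(S/\log^2 n)$ gates. Sampling reads $O(S\log n)$ entries and, with resampling, yields a representation of $O(S)$ bits. The logarithm in the lower bound on bits is necessary. The bound on reading holds for signed sums of arbitrary matrices, so it also covers the sampling of columns and of graph edges. Finally, when the magnitudes are only upper bounds, finding one approximate pair of top singular vectors in a single pass requires $S/\mathrm{polylog}(n)-n$ bits, while a sampler that is not told the magnitudes stores $O(S\log^2 n)$ numbers.

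## 1 Introduction

A matrix that is close to $A$ in the 2-norm can stand in for $A$ in most spectral computations. In particular, if $\|A-B\|\le\delta$, then the optimal rank $k$ approximations $A_k$ and $B_k$ satisfy

$$\|A-B_k\|\;\le\;\|A-A_k\|+2\delta\qquad\text{for every }k .$$

Achlioptas and McSherry [2] built an algorithm on this inequality. They obtain $B$ by keeping each entry of $A$ independently with a suitable probability and rescaling it. The result is cheap to store, cheap to multiply by, and available after one pass over the data.

Later work improved the probabilities [3, 9, 1, 5], but left open whether sampling is the right method in the first place. An algorithm could choose what to read in light of what it has already seen. It could store a low rank matrix, a sparse plus a low rank matrix, or a product of sparse factors. Existing lower bounds exclude large gains on particular hard families. They say little about a matrix with a few long rows, a dominant diagonal, or entries of many different sizes, which is where one would expect a specialized method to win.

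We show that no pattern of magnitudes allows a large gain. Even a method designed for one pattern, and facing only unknown signs, can save at most polylogarithmic factors over sampling, once the sample is somewhat larger than $n$. The simplest pattern shows why.

**Example:** Let all magnitudes be 1 and let $\sqrt n\le\delta\le n/4$. Divide the rows into $r\approx n^2/(10\delta^2)$ equal groups, and in each column give all entries of a group the same sign. If $z$ is the indicator vector of a group, the coordinates of $A^Tz$ are $\pm n/r$, while $\|(A-B)^Tz\|^2\le\delta^2n/r$. So $B$ reveals about nine tenths of the $rn$ signs. It must therefore hold on the order of $n^3/\delta^2$ bits, which is the number of entries that uniform sampling keeps.

For a general pattern there is no evident choice of test vector $z$. We obtain one from the dual of the convex program that defines the best sampling probabilities. A certificate that no *sampling* scheme is cheap then becomes a certificate that no algorithm is.

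### 1.1 Statement of Results

Matrices are real and $n\times n$ with $n\ge2$; rectangular ones can be padded with zeros. We write $\|\cdot\|$ for the 2-norm and $\preceq$ for the semidefinite order. Logarithms are to base 2. The letters $c,C$ denote positive absolute constants whose values may change.

Our first result is not specific to entries. Let $(F_e)$ be a finite family of non-zero matrices and let $A(x)=\sum_e x_eF_e$. To *sample* with probabilities $p_e\in(0,1]$ is to keep each $e$ independently with probability $p_e$ and return $\widehat A=\sum_{e\text{ kept}}x_eF_e/p_e$. For $x_e=\pm1$, the noise has matrix variance at most $\delta^2$ exactly when

$$\sum_e\Big(\frac1{p_e}-1\Big)F_eF_e^T\preceq\delta^2I\qquad\text{and}\qquad\sum_e\Big(\frac1{p_e}-1\Big)F_e^TF_e\preceq\delta^2I .\tag{1}$$

Define the *sampling cost* of the family as

$$S_\delta\;=\;n+\min\Big\{\sum_ep_e\;:\;p\text{ satisfies (1)}\Big\}.$$

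The matrix Bernstein inequality gives the benchmark for all our results.

**Fact 1.** *There are probabilities with sum at most $CS_\delta\log n$ such that, for every $x$ with all $|x_e|\le1$, sampling gives $\|A(x)-\widehat A\|\le\delta$ with probability at least $1-n^{-2}$.*

Neither adaptivity nor a cleverer estimator improves much on this, for any family.

**Theorem 1.** *Fix any family $(F_e)$ and any $\delta>0$. Suppose that a randomized algorithm, which knows the family, adaptively reads at most $q$ coordinates of a sign vector $x$. Suppose that for every $x$, with probability at least $2/3$, it outputs a matrix within $\delta$ of $A(x)$. Then $q\ge cS_\delta-n$.*

Taking the $F_e$ to be outer products gives the setting of column sampling [10]. Taking them to be normalized edge Laplacians gives that of graph sparsification [19].

For entries we can say much more. Given a non-negative matrix $W$, let $S_\delta(W)$ be the sampling cost of the family of its non-zero entries $W_{ij}e_ie_j^T$. Call $A$ a *signing* of $W$ if $|A_{ij}|=W_{ij}$ for all $i,j$. In this case the cost has an explicit form. For a non-negative vector $w$, let $s_\delta(w)$ be the least $s\ge1$ such that

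$$\sum_j\min\{1,\;w_j\sqrt s/\delta\}\;\le\;s .\tag{2}$$

**Lemma 1.** *Let $\bar S$ be the sum of $s_\delta(w)$ over all rows and all columns $w$ of $W$. Then $\bar S/8\le S_\delta(W)\le2\bar S$.*

We next let the algorithm see all of $A$, and charge it only for what it produces. A *$b$-bit code* for $(W,\delta)$ consists of an encoder, which maps signings of $W$ to strings of at most $b$ bits, and a decoder, which maps strings to matrices. Both may depend on $W$, on $\delta$, and on a shared random string. For every signing $A$, the decoded matrix must be within $\delta$ of $A$ with probability at least $2/3$. A *linear circuit* is a sequence of gates, each forming a real linear combination of two inputs or earlier gates.

**Theorem 2.** *Let $W$ be any non-negative matrix and let $\delta>0$.*

1. *Every $b$-bit code for $(W,\delta)$ has $b\ge cS_\delta(W)/\log n-n$.*
2. *There is a signing $A$ of $W$ such that, whenever $\|A-B\|\le\delta$, every linear circuit computing $y\mapsto By$ has at least $cS_\delta(W)/\log^2n-n$ gates.*

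Part 2 concerns the operation that sampling was introduced to accelerate. It applies at once to sparse, low rank, hierarchical and butterfly formats, and to their sums and products.

It was proposed in [2] to regenerate the sampled positions from the random seed and spend one bit on each. We show that a variant of this code avoids the logarithm in Fact 1. We also show that the remaining gap of $\log n$ between sampling cost and code length does occur.

**Theorem 3.**

1. *For all $W$ and $\delta$ there is a code with $b\le CS_\delta(W)$, whose decoded matrix consists of at most $CS_\delta(W)$ rescaled entries of $A$.*
2. *For infinitely many $n$ there are $W$ and $\delta$ with $S_\delta(W)\ge n^{6/5}$ that admit a code with $b\le CS_\delta(W)/\log n$.*

Our last result concerns a single pass over the entries, in an arbitrary order. One might hope that a single pair of singular vectors takes much less memory than an approximation of the whole matrix. For every pattern, the saving is at most polylogarithmic, up to the additive $n$.

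**Theorem 4.**

1. *There is a one-pass algorithm, given only $n$ and $\delta$, that with probability at least $1-n^{-2}$ stores at most $CS_\delta(|A|)\log^2n$ numbers and returns $\widehat A$ with $\|A-\widehat A\|\le\delta$. Here $|A|$ is the matrix of magnitudes.*
2. *Fix any $W$ and $\delta$. Suppose that for every $A$ with $|A_{ij}|\le W_{ij}$ and every order of the entries, a one-pass algorithm outputs, with probability at least $2/3$, unit vectors $u,v$ with $u^TAv\ge\|A\|-\delta$. Then it uses at least $cS_\delta(W)/\log^{21}n-n$ bits of memory.*

The top singular vectors of $\widehat A$ satisfy $u^TAv\ge\|A\|-2\delta$. Moreover $S_\delta(|A|)\le S_\delta(W)$, and halving $\delta$ multiplies the cost by at most 4. So the two parts match up to polylogarithmic factors, the word length, and the additive $n$. We have not optimized the exponent 21.

**Remark 1.** Since $A(x)=2\sum_{x_e=1}F_e-\sum_eF_e$, Theorem 1 and part 1 of Theorem 2 also hold for coefficients in $\{0,1\}$. In particular, they apply to the matrices obtained from any fixed matrix by zeroing some of its entries.

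### 1.2 Related Work

The closest work is that of Achlioptas, Karnin and Liberty [1] and of Braverman, Krauthgamer, Krishnan and Sapir [5]. The former find probabilities that nearly optimize the Bernstein bound for a class of data matrices. The latter extend the resulting sparsity bound to all matrices. The probabilities behind Lemma 1 are essentially theirs, adjusted for entries that are kept with certainty. The optimality in [1] is among sampling distributions. The lower bound in [5] concerns sparse approximations of one family of matrices.

Lower bounds against general algorithms are known for sampling [4], for streaming low rank approximation [8, 23], and for graph sketches [6]. Each constructs hard inputs for given values of a few parameters. We are instead handed the pattern and must find hard inputs inside it. This kind of guarantee is called universal optimality in distributed computing [13]. Musco and Ramesh [18] recently obtained a pattern-by-pattern result for a different problem, that of fitting a prescribed sparsity pattern in the Frobenius norm from matrix-vector products.

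Several of our tools are borrowed. Lemma 2 adapts the proof of the van Trees inequality [11]. Selecting rows by Grothendieck–Pietsch factorization follows Tropp [20] and Le, Levina and Vershynin [15], and the expectation bound used with it is of the kind proved by Gittens and Tropp [12]. The decomposition into expanders in Section 6 is standard [14].

### 1.3 Paper Outline

Section 2 proves Fact 1 and Lemma 1. Sections 3 through 6 prove Theorems 1 through 4, in order. Section 7 compares the sampling cost with earlier bounds, and Section 8 describes the limits of our results.

## 2 Proofs of Fact 1 and Lemma 1

We use the matrix Bernstein inequality [21]. Let $Z_e$ be independent zero-mean matrices with $\|Z_e\|\le K$, such that $\sum\mathbf E[Z_eZ_e^T]$ and $\sum\mathbf E[Z_e^TZ_e]$ have norm at most $\sigma^2$. Then

$$\Pr\Big[\big\|\textstyle\sum_e Z_e\big\|\ge t\Big]\;\le\;2n\exp\Big(-\frac{t^2}{2\sigma^2+2Kt/3}\Big).\tag{3}$$

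If each $Z_e$ is a fixed matrix times a uniform sign, the term involving $K$ may be omitted.

We need two elementary observations. First, for $a\ge0$ and $p\in(0,1]$,

$$\min\{1,a\}\;\le\;p+a^2(1/p-1).\tag{4}$$

Indeed, the right side is non-decreasing in $a$, and for $a\le1$ it is at least $2a-a^2\ge a$. Second, for $L\ge1$, raising $p$ to at least $\min\{1,Lp\}$ divides $1/p-1$ by at least $L$. Consequently,

$$S_{\delta/t}\;\le\;t^2S_\delta\qquad\text{for all }t\ge1 .\tag{5}$$

*Proof of Fact 1.* Let $p$ be optimal in (1) and let $a_e=\|F_e\|/\delta$. Summing (4) and taking the trace in (1) gives $\sum\min\{1,a_e\}\le S_\delta$. Sample with probabilities $\min\{1,L\max\{p_e,a_e\}\}$, whose sum is at most $2LS_\delta$. Then (3) applies with $\sigma^2=\delta^2/L$ and $K=\delta/L$, so $L=C\log n$ suffices. □

The left side of (2), divided by $s$, is continuous and non-increasing in $s$. Hence (2) holds for all $s\ge s_\delta(w)$, and it holds with equality at $s_\delta(w)$ whenever $s_\delta(w)>1$. From now on $s_i$ and $s'_j$ denote the values of $s_\delta$ for row $i$ and column $j$ of $W$. They lie in $[1,n]$. Define

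$$p_{ij}\;=\;\min\Big\{1,\;W_{ij}\sqrt{\max\{s_i,s'_j\}}\big/\delta\Big\}.\tag{6}$$

*Proof of Lemma 1.* For entries, (1) says that the variances $W_{ij}^2(1/p_{ij}-1)$ sum to at most $\delta^2$ in every row and column. By (2), the probabilities (6) sum to at most $\bar S$. If $0<p_{ij}<1$, then

$$\frac{W_{ij}^2}{p_{ij}}\;\le\;\frac{\delta W_{ij}}{\sqrt{s_i}}\;=\;\frac{\delta^2}{s_i}\,\min\{1,W_{ij}\sqrt{s_i}/\delta\}.\tag{7}$$

Summing over $j$ and using (2) gives the row constraints, and the column constraints follow in the same way. Thus $S_\delta(W)\le n+\bar S\le2\bar S$.

Conversely, take any probabilities satisfying (1), and a row or column $w$ with $s=s_\delta(w)>1$. Sum (4) along it with $a=w_j\sqrt s/(2\delta)$. The left sides total at least $s/2$ and the variance terms at most $s/4$, so its probabilities total at least $s/4$. Every entry lies in one row and one column, so $\bar S\le2n+8(S_\delta(W)-n)$. □

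## 3 Adaptive Algorithms

We first treat sums of vectors. We then show that every family of matrices has one direction in which it is as hard as its sampling cost suggests.

**Lemma 2.** *Let $v_e\in\mathbb R^d$ satisfy $0<\|v_e\|\le1$ and $R=\sum\|v_e\|\ge2d$. Let $X=\sum x_ev_e$. There is a distribution on sign vectors $x$ under which every algorithm that reads at most $R/5$ signs in expectation has output $y$ with $\mathbf E\|X-y\|^2\ge R/25$.*

*Proof.* Draw a standard Gaussian vector $g\in\mathbb R^d$. Given $g$, draw the signs independently with means

$$\theta_e(g)=\tfrac12\sin\big\langle g,\;v_e/\|v_e\|\big\rangle .$$

The *transcript* consists of the algorithm's coins, the set $Q$ of indices read, and their signs. For a fixed transcript, the joint density is proportional, as a function of $g$, to $e^{-\|g\|^2/2}\prod_{e\in Q}(1+x_e\theta_e)$. Its logarithmic gradient is

$$\Psi\;=\;-g+\sum_{e\in Q}\frac{x_e\nabla\theta_e}{1+x_e\theta_e}.$$

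Given $g$, the terms of the sum, in the order read, are martingale differences. Each has conditional second moment $\|\nabla\theta_e\|^2/(1-\theta_e^2)\le1/3$. Therefore $\mathbf E\|\Psi\|^2\le d+\mathbf E|Q|/3\le R$.

The conditional expectation of $X-y$ given $g$ and the transcript is

$$\Phi\;=\;\sum_{e\in Q}x_ev_e+\sum_{e\notin Q}\theta_e(g)\,v_e-y .$$

Integrating by parts in $g$, for each transcript separately, gives (8). Restoring the terms with $e\in Q$, and using that the cosine of a standard Gaussian has mean $e^{-1/2}>0.6$, gives (9).

$$-\mathbf E\langle\Phi,\Psi\rangle\;=\;\mathbf E[\operatorname{div}_g\Phi]\;=\;\tfrac12\,\mathbf E\sum_{e\notin Q}\|v_e\|\cos\big\langle g,v_e/\|v_e\|\big\rangle\tag{8}$$

$$\ge\;0.3R-\tfrac12\mathbf E|Q|\;\ge\;R/5 .\tag{9}$$

By Jensen's inequality and Cauchy–Schwarz, $\mathbf E\|X-y\|^2\ge\mathbf E\|\Phi\|^2\ge(R/5)^2/R$. □

A large mean square error might be due to rare events. The next lemma rules this out, and also admits long vectors.

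**Lemma 3.** *There are absolute constants $\epsilon,\beta>0$ with the following property. Let $v_e\in\mathbb R^d$ satisfy $R=\sum\min\{1,\|v_e\|\}\ge4d$. No algorithm that reads at most $R/20$ signs achieves $\|X-y\|\le\epsilon\sqrt R$ with probability at least $1-\beta$ for every $x$.*

*Proof.* Suppose first that at least $R/2$ of the vectors have norm greater than 1. Draw $x$ uniformly and condition on the transcript. At least $R/4$ of the long vectors still carry uniform signs, so $\mathbf E\|X-y\|^2\ge R/4$. Expanding the fourth power shows $\mathbf E\|X-y\|^4\le3(\mathbf E\|X-y\|^2)^2$. By the Paley–Zygmund inequality, $\|X-y\|^2\ge R/8$ with probability at least $1/12$. This settles the case for small $\epsilon$ and $\beta$.

Otherwise the non-zero vectors of norm at most 1 have total length $R'\ge R/2$. Fix all other signs to $+1$ and subtract their contribution. Suppose that the algorithm exists. Alongside it, sample with probabilities $\|v_e\|/10$ to get an unbiased estimate $y_0$. Together the two procedures read at most $R'/5$ signs in expectation.

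The error $y_0-X$ is a sum of independent zero-mean vectors of norm at most 10, with total second moment at most $10R'$. Hence $\mathbf E\|y_0-X\|^4\le CR'^2$. For a constant $\Gamma\ge2$, let $y^*=y$ if $\|y-y_0\|\le\Gamma\sqrt{R'}$, and let $y^*=y_0$ otherwise. In all cases,

$$\|y^*-X\|\le\|y_0-X\|+\Gamma\sqrt{R'} .$$

Take $\beta=\Gamma^{-4}$ and $\epsilon\le1/2$. Outside an event of probability $C\Gamma^{-4}$, the algorithm succeeds and $\|y_0-X\|\le(\Gamma-1)\sqrt{R'}$, so that $y^*=y$. Applying Cauchy–Schwarz on the exceptional event, we get for every $x$

$$\mathbf E\|y^*-X\|^2\;\le\;(2\epsilon^2+C\Gamma^{-2})\,R' .$$

For small $\epsilon$ and large $\Gamma$ this contradicts Lemma 2. □

To pass to matrices, let $H_e=\begin{pmatrix}0&F_e\\F_e^T&0\end{pmatrix}$. The two conditions in (1) become the single condition $\sum(1/p_e-1)H_e^2\preceq\delta^2I$.

**Lemma 4.** *Let $P=S_1-n$. There is $z\in\mathbb R^{2n}$ with $\sum_e\min\{1,\|H_ez\|\}\ge(P+\|z\|^2)/22$.*

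*Proof.* The program defining $P$ is convex, and its matrix constraint is strict at $p=1$. By strong duality there is $Z\succeq0$ such that, with $a_e^2=\operatorname{tr}(ZH_e^2)$,

$$P+\operatorname{tr}Z\;=\;\sum_e\inf_{0<p\le1}\big[p+a_e^2(1/p-1)\big]\;\le\;2\sum_e\min\{1,a_e\}.$$

For the inequality, let $p$ tend to $\min\{1,a_e\}$.

Let $z$ be a centered Gaussian vector with covariance $Z$. Then $\|H_ez\|^2$ has mean $a_e^2$ and second moment at most $3a_e^4$. By Paley–Zygmund, $\|H_ez\|\ge a_e/2$ with probability at least $3/16$. So $\mathbf E\min\{1,\|H_ez\|\}\ge\frac3{32}\min\{1,a_e\}$. It follows that $22\sum\min\{1,\|H_ez\|\}-\|z\|^2$ has expectation at least $P$. □

*Proof of Theorem 1.* Scale the family so that $\delta=\epsilon/15$. By (5), $S_1\ge cS_\delta$. If $P<176n$ then $S_\delta\le Cn$, and there is nothing to prove. Otherwise $P\ge cS_\delta$. Take $z$ from Lemma 4 and put $v_e=H_ez$. Then $R=\sum\min\{1,\|v_e\|\}$ satisfies $R\ge8n$ and $\|z\|\le\sqrt{22R}$.

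A matrix within $\delta$ of $A(x)$ gives an estimate of $\sum x_ev_e$ with error at most $\delta\|z\|$. Run the algorithm a constant number of times, and select an estimate that is within $2\delta\|z\|$ of more than half of the estimates. With probability at least $1-\beta$, such an estimate exists and has error at most $3\delta\|z\|\le\epsilon\sqrt R$. Lemma 3 now gives $Cq>R/20\ge P/440$. □

## 4 Arbitrary Representations

Theorem 2 fails for general families. A sum of many multiples of one matrix may need a large sample, yet it is described by one number. What is special about entries is that the example in the introduction can be carried out inside any pattern, provided that different columns use different numbers of groups.

**Lemma 5.** *Suppose that $\bar S\ge Cn\log n$. Then there are an integer $N$ with $c\bar S/\log n\le N\le n^2$, signings $A^x$ of $W$ indexed by $x\in\{\pm1\}^N$, and linear functionals $\ell_1,\dots,\ell_N$ with the following property. If $\|A^x-B\|\le\delta$, then $\operatorname{sign}\ell_e(B)=x_e$ for at least $0.9N$ indices $e$.*

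*Proof.* Scale so that $\delta=1$. Transposing if necessary, assume that $\sum_is_i\ge\bar S/2$. Let $z_i=\sqrt{s_i}$ if $s_i>1$, and $z_i=0$ otherwise. Put

$$q_{ij}=\min\{1,z_iW_{ij}\},\qquad d_j=\sum_iq_{ij},\qquad R=\|z\|^2 .$$

Equality in (2) gives $\sum_jd_j=R\ge\bar S/2-n$.

Let $T=\lfloor\log n\rfloor+1$ and $\mu=320T$. For $0\le t<T$, let $J_t$ be the set of columns with $2^t\mu\le d_j<2^{t+1}\mu$. Since $d_j\le n$, the only columns left out have $d_j<\mu$. By hypothesis these account for at most $\mu n\le R/2$ of the sum $\sum d_j$. Hence

$$\sum_t2^t|J_t|\;\ge\;R/(4\mu).$$

For each $t$, color the rows independently and uniformly with $2^t$ colors. For $j\in J_t$ and a color $a$, the *cell* $(a,j)$ is the set of positions in column $j$ whose row has color $a$ in the $t$-th coloring. Distinct cells are disjoint. The sum of $q_{ij}$ over a cell has mean at least $\mu$ and variance at most its mean. By Chebyshev's inequality it is at least $\mu/2$ with probability at least $1/2$. Fix colorings for which $N\ge R/(8\mu)$ cells have this property, and index these cells by $e$.

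Let $A^x$ have sign $x_e$ throughout cell $e$, and sign $+1$ elsewhere. Let $z^{t,a}$ be the restriction of $z$ to the rows of color $a$ in the $t$-th coloring. For $e=(a,j)$ with $j\in J_t$, define $\ell_e(B)=(B^Tz^{t,a})_j$. Then $x_e\ell_e(A^x)\ge\mu/2$. On the other hand,

$$\sum_e\ell_e(A^x-B)^2\;\le\;\sum_t\sum_a\|(A^x-B)^Tz^{t,a}\|^2\;\le\;TR .$$

So the number of incorrect signs is at most $4TR/\mu^2\le32TN/\mu=N/10$. □

*Proof of Theorem 2.* We may assume the hypothesis of Lemma 5, since otherwise both bounds are negative for small $c$. A given pattern of signs agrees in $0.9N$ places with at most $2^{N/2}$ vectors $x$.

For part 1, fix a shared string for which the code succeeds on at least $2/3$ of the matrices $A^x$. Each message determines one pattern of signs, so $2^{b+1}2^{N/2}\ge\frac23 2^N$.

For part 2, suppose that every $A^x$ has an approximation computed with $g$ gates. We may assume $2\le2g\le N$. There are at most $(g+n+1)^{2g+n}$ ways to wire the gates and choose the outputs. For a fixed wiring, each $\ell_e(B)$ is a polynomial of degree at most $g$ in the $2g$ coefficients. Now $N$ real polynomials of degree at most $D$ in $v$ variables, where $2\le v\le N$, realize at most $(50DN/v)^v$ sign patterns [17, Theorem 6.2.1]. In all, at most $2^{C(g+n)\log n}$ patterns arise. At least $2^{N/2}$ are needed, so $g\ge cN/\log n-n$. □

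## 5 Matching Codes

### 5.1 Sampling with Resampling

The logarithm in Fact 1 protects against a few unlucky rows and columns. An encoder that sees $A$ can identify these and sample them again.

**Lemma 6.** *Let $E$ be a random matrix with independent zero-mean entries whose variances sum to at most $\sigma^2$ in every row and column. Give the rows positive weights $s_i$ with sum $\Sigma$. One can select, as a function of $E$, a set $I$ of rows of weight at least $3\Sigma/4$ such that the submatrix $E_I$ satisfies $\mathbf E\|E_I\|\le8\sigma$.*

*Proof.* Let $M_i$ be $\sqrt{s_i}$ times row $i$ of $E$, and let $\Gamma=\max_{\|y\|\le1}\sum_i|M_iy|$. By symmetrization and the contraction principle [16], with independent uniform signs $\xi_i$,

$$\mathbf E\,\Gamma\;\le\;\max_{\|y\|\le1}\sum_i\mathbf E|M_iy|+2\,\mathbf E\Big\|\sum_i\xi_iM_i\Big\|\;\le\;3\sigma\sqrt\Sigma .$$

Here the first term is bounded by Cauchy–Schwarz and the column variances, and the second by the row variances.

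The Grothendieck–Pietsch factorization theorem (see [20]) provides, for any rows $M_i$, a probability vector $\rho$ such that

$$\sum_i(M_iy)^2/\rho_i\le\tfrac\pi2\Gamma^2\|y\|^2\qquad\text{for all }y,$$

where $0/0=0$. Let $I=\{i:\rho_i\le4s_i/\Sigma\}$. The other rows have weight at most $\Sigma/4$, and $\|E_I\|^2\le2\pi\Gamma^2/\Sigma$. Finally, $3\sqrt{2\pi}<8$. □

*Proof of Theorem 3, part 1.* Encode separately the positions with $s_i\ge s'_j$ and the remaining ones. The second part is handled by transposing, so we describe only the first. Initially all rows are pending. In round $t=0,1,\dots$, let $L_t=2^tL_0$ for a large constant $L_0$. Use the shared string to sample the pending rows afresh, with probabilities $\min\{1,L_tp_{ij}\}$, where $p_{ij}$ is given by (6). The noise satisfies Lemma 6 with $\sigma^2=\delta^2/L_t$. Accept the rows that the lemma selects, using the weights $s_i$.

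The pending weight in round $t$ is at most $4^{-t}\bar S$. Since every weight is at least 1, the process ends. In round $t$ the encoder sends one bit per pending row, saying whether it was accepted, and the sign of each entry kept in an accepted row. By (2), the expected number of bits in this round is at most $(1+L_t)4^{-t}\bar S$. These bounds sum to $O(\bar S)$.

The decoder knows $W$ and the shared string, so it can reconstruct the accepted samples. The expected error is at most $\sum_t8\delta/\sqrt{L_t}$, which is below $\delta/20$ for large $L_0$. By Markov's inequality, with probability at least $2/3$ the two parts together have error at most $\delta$ and length at most $C\bar S$. If the length would be greater, the encoder sends the empty string. □

### 5.2 A Pattern Where Coding Gains a Logarithm

When blocks placed side by side are sampled, their row variances add. A code can prevent the errors from accumulating, by describing each block most accurately in the directions where earlier blocks have already erred.

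*Proof of Theorem 3, part 2.* Let $m=4^{3T}$ and $n=4^{5T}$. Place $T$ blocks side by side and pad with zeros. Block $t$ has $m$ rows and $n_t=4^{5T-t}$ columns, and its entries have magnitude $\sqrt m/n_t$. Its squared Frobenius norm is $r_t=m^2/n_t=4^{T+t}$.

Each non-zero row of $W$ has sum $T\sqrt m$. Since $Tm\le n_t$, no term in (2) exceeds 1 for $\delta=1$ and $s\le T^2m$. Hence these rows have $s_i=T^2m$, and $S_1(W)\ge T^2m^2/8$. We will give a code with $O(Tm^2)$ bits and error $O(1)$. By (5), and since $m^2=n^{6/5}$, this proves the claim for large $T$.

Let $A^{(t)}$ be the blocks of a signing. Define $M_0=0$ and $M_t=2M_{t-1}+A^{(t)}A^{(t)T}$, so that $\operatorname{tr}M_t\le2r_t$. The function $\varphi(x)=x/(1+x)$ is operator monotone. Put

$$\psi(x)=\varphi(x)-\varphi(x/2)\ge\min\{x,1/x\}/6 .$$

Since $M_{t-1}\preceq M_t/2$,

$$\sum_t\psi(M_t)\;\preceq\;\sum_t\big(\varphi(M_t)-\varphi(M_{t-1})\big)\;\preceq\;I .\tag{10}$$

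Fix $t$. Let $\mu_1,\dots,\mu_k$ be the eigenvalues of $M_t$ that are at least 1, so that $k\le\sum\mu_l\le2r_t\le n_t$. Let $\Lambda$ be their diagonal matrix and $U$ the matrix of their orthonormal eigenvectors. Row $l$ of $Y=\Lambda^{1/2}U^TA^{(t)}$ has norm at most $\mu_l$.

Round the entries of $Y$ independently, without bias, to adjacent multiples of $n_t^{-1/2}$. A $k\times n_t$ matrix with independent zero-mean entries bounded by $n_t^{-1/2}$ has norm at most $C$ with positive probability [22, Theorem 4.4.5]. So some outcome $\widehat Y$ has $\|Y-\widehat Y\|\le C$. Row $l$ of $\widehat Y$ has norm at most $2\mu_l$, and by a volume comparison it is one of at most $(C\mu_l)^{n_t}$ grid points. Thus $\widehat Y$, together with the integers $\lceil\mu_l\rceil$, takes $O(n_tr_t)=O(m^2)$ bits.

Approximate the block by $U\Lambda^{-1/2}\widehat Y$. The error is

$$E_t=(I-UU^T)A^{(t)}+U\Lambda^{-1/2}(Y-\widehat Y).$$

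Since $A^{(t)}A^{(t)T}\preceq M_t$,

$$E_tE_t^T\;\preceq\;2(I-UU^T)M_t(I-UU^T)+C\,U\Lambda^{-1}U^T\;\preceq\;C\psi(M_t).$$

The squared norm of the total error is $\|\sum_tE_tE_t^T\|$, which is at most $C$ by (10).

It remains to send $U\Lambda^{-1/2}$, whose entries lie in $[-1,1]$. Rounding them to multiples of $n^{-5}$ takes $O(mr_t\log n)=O(m^2)$ bits per block and adds at most 1 to the total error. □

## 6 Singular Vectors in a Single Pass

### 6.1 The Algorithm

The probabilities (6) only grow as entries arrive, and a discarded entry cannot be recovered. We therefore sample with the current values and pay for each time they double. Let $L=C\log^2n$.

> **Stream**$(n,\delta)$
>
> 1. For every row and column, and every $0\le t\le\lceil\log n\rceil$, set a counter $Z_t$ to 0.
> 2. For each arriving entry $A_{ij}$:
>    - (a) For all $t$, add $\min\{1,|A_{ij}|2^{t/2}/\delta\}$ to the counters $Z_t$ of row $i$ and of column $j$.
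>    - (b) The *level* of a row or column is the least $2^t$ with $Z_t\le2^t$. Let $s$ be the larger of the levels of row $i$ and column $j$.
>    - (c) With probability $p=\min\{1,L|A_{ij}|\sqrt s/\delta\}$, store $\widehat A_{ij}=A_{ij}/p$.
> 3. Return $\widehat A$.

*Proof of Theorem 4, part 1.* Take $W=|A|$. The probabilities do not depend on the coins, so the entries of $\widehat A$ are independent. Levels never decrease, and the final level of a row or column $w$ is at most $2s_\delta(w)$. So the expected number of stored entries is at most $2L\bar S$, and by the Chernoff bound it exceeds $4L\bar S$ with probability at most $e^{-L\bar S/2}$. The counters add $O(n\log n)$ numbers.

By the calculation in (7), the entries that arrive while a row or column is at one given level contribute at most $\delta^2/L$ to its variance. There are at most $\log n+2$ levels, and every entry of $\widehat A-A$ is at most $\delta/L$ in magnitude. Now apply (3). □

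### 6.2 Finding Expanders in the Pattern

For the lower bound, the early columns will hold many weak groups of signs. The late columns will amplify one group, so that the top singular vector reveals it. To amplify one group only, we need parts of the pattern that have a spectral gap.

Scale so that $\delta=1$ and write $\lambda=\log n$. We may assume that $n$ is large and that $\bar S\ge n\lambda^{21}$, since otherwise the claimed bound is negative. Recall that a graph has *conductance* at least $\phi$ if every vertex set holding at most half of the total degree has at least $\phi$ times its own total degree in outgoing edges.

**Lemma 7.** *After possibly transposing $W$, there are numbers $D\ge c\lambda^{15}$, $\tau\ge c\lambda^7$ and $K>0$, and a collection of bipartite graphs between rows and columns, called pieces, such that:*

1. *No row lies in two pieces, and no column lies in more than $D$ pieces.*
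2. *Each piece has conductance at least $1/(24\lambda)$, row degrees at least $D$, and column degrees in $[K/8,4K]$.*
3. *$W_{ij}\ge\tau\sqrt{8/(DK)}$ on every edge.*
4. *The pieces have at least $cK\bar S/\lambda^{20}$ edges in total.*

*Proof.* By equality in (2), the probabilities (6) sum to at least $(\bar S-2n)/2$. Transposing if necessary, the positions with $s_i\ge s'_j$ carry at least half of this sum. Discard all other positions, and also those with $p_{ij}<1/n$, which carry at most $n$.

Classify the remaining positions by the powers of two $s$ and $p$ with $s_i\in[s,2s)$ and $p_{ij}\in[p,2p)$. Within each class, classify the columns by the power of two $\Delta$ for which their degree lies in $[\Delta,2\Delta)$. There are $O(\lambda^3)$ classes in all. So one of them is a bipartite graph, with edge set $G$, rows $I$ and columns $J$, satisfying

$$p|G|\;\ge\;c\bar S/\lambda^3 .$$

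On its edges $W_{ij}\ge p/\sqrt{2s}$. Each of its columns has $s'_j<2s$, so (2) applied at $2s$ gives $p\Delta\le2s$. Also $p\Delta\ge p|G|/(2n)\ge c\lambda^{18}$. Define

$$D=\frac{|G|}{8|I|},\qquad r=\Big\lfloor\frac{p\Delta}{\lambda^{17}}\Big\rfloor,\qquad K=\frac\Delta r,\qquad\tau^2=\frac{p^2DK}{16s}.$$

Since $|I|\le\bar S/s$, we have $D\ge cs/(p\lambda^3)\ge cp\Delta/\lambda^3$. Hence $D\ge c\lambda^{15}$ and $D\ge r\ge1$. Moreover $\lambda^{17}\le pK\le2\lambda^{17}$, so $\tau^2\ge cpK/\lambda^3\ge c\lambda^{14}$. Property 3 holds by the choice of $\tau$.

Color the rows at random with $r$ colors. Split every column into $r$ copies, each keeping the edges to the rows of one color. Since $K\ge\lambda^{17}$, the Chernoff bound gives a coloring in which every copy has degree at most $4K$. Let $\phi=1/(24\lambda)$, and apply the following operations while any is possible:

- Delete a row of degree less than $D$.
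- Delete a copy of degree less than $K/8$.
- In a component of conductance less than $\phi$, delete the edges of a cut witnessing this.

Each of the first two kinds of operation removes at most $|G|/8$ edges in all. For the third, charge $\phi$ to every edge endpoint on the side of smaller total degree. Each charge at least halves the total degree of that endpoint's component, so an endpoint is charged at most $\log(2|G|)\le3\lambda$ times. The cuts therefore remove at most $6\phi\lambda|G|=|G|/4$ edges.

The surviving components are the pieces. Each lies within one color, so it contains at most one copy of any column. They have at least $|G|/2\ge c\bar S/(p\lambda^3)\ge cK\bar S/\lambda^{20}$ edges. □

### 6.3 The Lower Bound

*Proof of Theorem 4, part 2.* For a piece $P$ with $|P|$ edges, let $M_P$ be the matrix with entries $1/\sqrt{\deg_P(i)\deg_P(j)}$ on the edges of $P$ and zeros elsewhere. By Lemma 7, $\tau M_P\le W$ entrywise, and every column of $M_P$ has squared norm at most $1/D$.

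The matrix $M_P$ has norm 1. Its top singular vectors $f_P$ and $g_P$ have coordinates $\sqrt{\deg_P/|P|}$. By Cheeger's inequality [7], a graph of conductance $\phi$ has second normalized eigenvalue at most $1-\phi^2/2$. So the second singular value of $M_P$ is at most $1-\gamma$, where $\gamma=c/\lambda^2$.

Call each column *early* or *late* with equal probability, and split $M_P=M'_P+M''_P$ accordingly. If $m_j$ are the columns of $M_P$, then $M''_PM''^T_P-\frac12M_PM_P^T$ equals $\frac12\sum_j\pm m_jm_j^T$ with uniform signs. Since $\sum_j(m_jm_j^T)^2\preceq I/D$, inequality (3) lets us fix a split for which

$$\big\|M''_PM''^T_P-\tfrac12M_PM_P^T\big\|\;\le\;\lambda^{-5}\qquad\text{for every piece }P.\tag{11}$$

It follows that $\|M'^T_Pf_P\|^2\ge1/3$. That is, at least a third of the edges of $P$ lie in early columns. The number $N_P$ of early columns in $P$ is thus at least $|P|/(12K)$. Consequently $N=\sum_PN_P\ge c\bar S/\lambda^{20}$, and on the columns of $P$,

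$$(g_P)_j^2\;\ge\;\frac{K}{8|P|}\;\ge\;\frac1{96N_P}.\tag{12}$$

Draw a uniform sign $x_{P,j}$ for every piece $P$ and every early column $j$ in it, and let

$$X=\sum_{P,j}x_{P,j}\,M_Pe_je_j^T .$$

By property 1, both variance matrices of this sum have norm at most 1. By (3), $\|X\|\le2\sqrt\lambda$ with probability at least $0.99$.

Feed the algorithm the early columns of $\tau\lambda^{-3}X$. For any piece $P$, we may complete the stream with the late columns of $\tau M''_P$. The input is then $\tau Y$, where $Y=\lambda^{-3}X+M''_P$, and its magnitudes are bounded by $W$.

Suppose that $\|X\|\le2\sqrt\lambda$ and that the algorithm succeeds, so that $u^TYv\ge\sigma-1/\tau$ with $\sigma=\|Y\|$. Negating both vectors if necessary, assume $\langle u,f_P\rangle\ge0$. The two terms of $Y$ occupy different columns. By (11), $YY^T$ is therefore within $5\lambda^{-5}$ of $\frac12M_PM_P^T$, and in particular $\sigma\le1$. Hence

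$$\tfrac12-5\lambda^{-5}-\frac2\tau\;\le\;\|Y^Tu\|^2\;\le\;\tfrac12-\frac\gamma2\big(1-\langle u,f_P\rangle^2\big)+5\lambda^{-5},$$

which gives $\|u-f_P\|^2\le C\lambda^{-3}$. Expanding the square also gives

$$\|\sigma v-Y^Tu\|^2\le2\sigma/\tau\le C\lambda^{-7}.$$

Let $v'$ be the restriction of $v$ to the early columns, where $Y^Tu$ equals $\lambda^{-3}X^Tu$. Combining the last two bounds,

$$\|\sigma\lambda^3v'-X^Tf_P\|\;\le\;C\lambda^{-1/2}+\|X\|\,\|u-f_P\|\;\le\;C\lambda^{-1/2}.$$

The rows of $P$ lie in no other piece, so $(X^Tf_P)_j=x_{P,j}(g_P)_j$. By (12), the sign of $v_j$ equals $x_{P,j}$ for all but a fraction $C/\lambda\le0.01$ of the early columns of $P$.

Thus the memory state after the early columns lets us guess all $N$ signs, by running each continuation in turn. The average success probability is at least $0.99\,(2/3-0.01)>0.6$. By Fano's inequality and the concavity of the binary entropy $h$, the state holds at least $(1-h(0.4))N\ge N/40$ bits. □

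## 7 Comparison with Related Work

From (2), a row or column $w$ has $s_\delta(w)\le1+\min\{n,\|w\|_1^2/\delta^2\}$. Let $\nu$ be the largest ratio $\|w\|_1^2/\|w\|^2$ over the non-zero rows and columns of $W$. Lemma 1 then gives

$$S_\delta(W)\;\le\;Cn+C\min\Big\{\frac{n\|W\|_F^2}{\delta^2},\;\;\frac{\sqrt n\,\sum_{ij}W_{ij}}{\delta},\;\;\frac{\nu\|W\|_F^2}{\delta^2}\Big\}.$$

Up to logarithms, these are the leading terms in the bounds of [2, 9], of [3], and of [1, 5], respectively. Each is an upper estimate for the one quantity that Theorems 1–4 show to be the right one.

All three estimates can be far off together. Let $W$ have $\sqrt n$ on the diagonal and $1/n$ elsewhere, and let $\delta=n^{-1/4}$. Each of the three expressions exceeds $n^2$, whereas $S_\delta(W)=\Theta(n^{3/2})$.

Theorem 1 applies equally to row sampling. Let $F_e=a_ea_e^T$ with $\sum_eF_e=I$, and suppose that all leverage scores $\|a_e\|^2$ are at most $\delta^2\le1$. Apply (4) with $a=\|a_e\|^2/(2\delta^2)$ and take the trace in (1). This gives $\sum p_e\ge n/(4\delta^2)$. So for every such system of vectors, estimating an unknown signed sum takes $cn/\delta^2-n$ reads, and sampling by leverage scores is optimal up to a logarithm and the additive $n$.

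## 8 Limitations and Open Problems

Our lower bounds are for the worst case over signs, or over bounded entries in Theorem 4. A particular matrix, such as one of rank one, can be much easier than its pattern. The additive $n$ also means that we say nothing about samples smaller than the dimension.

Theorems 1 and 2 concern approximation of the whole matrix. They apply to rank $k$ approximation with error $\|A-A_k\|+\delta$ once $k\ge\|W\|_F^2/\delta^2$, since then $\|A-A_k\|\le\delta$. For $k=1$, Theorem 4 concerns the norm captured by the approximate singular vectors, the kind of guarantee given by Lemma 3 of [2]. We have not determined the memory needed when $k$ is small and one asks only for $\|A-B\|\le\|A-A_k\|+\delta$ with $B$ of rank $k$.

Finally, the length of the best code lies between $cS_\delta(W)/\log n-n$ and $CS_\delta(W)$, and Theorem 3 shows that the lower end is attained. We do not know whether any efficiently computable quantity determines it to within a constant factor for every $W$.
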